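# Optimal approximation of Bayesian survival curves by independent random variables

Claude

*Autonomous unpublished manuscript*

**Abstract:** Samplers for hazard rate mixtures often replace the mixing completely random measure by $m$ independent increments. We find the smallest Wasserstein error achievable for the law of the survival curve, in the $L^p$ norm on a bounded interval, when the approximating cumulative hazard is any linear combination of $m$ fixed functions with independent random coefficients. For the Dykstra–Laud, rectangular, bathtub and Ornstein–Uhlenbeck kernels, and under regularity conditions on the Lévy intensity, the exact order is $\Delta_m^{1/p}/m$, where $\Delta_m\psi(m\Delta_m)=1$ and $\psi$ is the Laplace exponent. For a base measure with positive Lipschitz density, this gives $m^{-1}(\log m)^{-1/p}$ for gamma and beta measures and $m^{-1-\sigma/(p(1+\sigma))}$ for generalized gamma measures of index $\sigma$. Increments placed at the midpoints of a regular grid attain these orders. The results hold both for the prior and for the posterior given the latent variables.

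**Keywords and phrases:** Bayesian nonparametrics, completely random measures, kernel mixtures, lower bounds, posterior sampling, survival analysis, Wasserstein distance.

## 1. Introduction

A Bayesian nonparametric analysis of lifetimes produces a distribution on curves. Simultaneous credible bands and mean survival times depend on that distribution as a whole. A standard way to construct it is to mix a kernel with respect to a completely random measure (CRM) and use the result as a hazard rate. The construction is due to Dykstra and Laud [10] and Lo and Weng [17], and its posterior was described in general by James [14]. Since the CRM has infinitely many jumps, simulation usually starts from a finite approximation.

Catalano, Lijoi and Prünster [8] proposed to assess such approximations in the Wasserstein distance. They studied the algorithm of Al Masry, Mercier and Verdier [2], which makes the scale of an extended gamma process constant on each of $m$ cells and draws independent gamma increments. Their Corollary 13 bounds the effect of this discretization on the hazard, the cumulative hazard and the survival function by a multiple of $1/m$, at each single time.

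We ask how much can be gained by using $m$ independent variables in the best possible way, when the target is the law of the entire curve. We allow every approximation of the cumulative hazard of the form
$$
\xi_1v_1(t)+\dots+\xi_mv_m(t),
$$
with deterministic functions $v_j$ and independent variables $\xi_j$. The functions need not be local or related to the kernel, and the variables need not be positive or infinitely divisible.

For gamma mixtures with a regular base measure and one of four standard kernels, the gain is at most logarithmic. On a bounded interval, the optimal error has order $1/m$ in the uniform norm and $1/(m\log m)$ in $L^1$. For generalized gamma mixtures, the $L^1$ order is $m^{-1-\sigma/(1+\sigma)}$. Both are instances of one formula involving the Laplace exponent. We also show that independent *pairs* of coefficients achieve $m^{-1-1/p}$ in $L^p$, and that larger blocks of fixed size do no better.

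The closest earlier results are the Wasserstein bounds for marginals of Lévy processes and CRMs in Mariucci and Reiß [18] and in [8, 9]. Campbell et al. [6] bound truncation errors for CRMs, and Catalano and Lavenant [7] compare approximations of the Dirichlet process through distances between laws of random probabilities. Lower bounds are known for particular schemes. Nguyen et al. [19] treat approximations with i.i.d. weights and random locations, in total variation on the data. Autran [4] treats local remeshing of the jump sizes of a univariate law with a Gaussian component. Coding and $n$-term approximation of Lévy processes are studied in [3, 11], with no independence constraint. We know of no earlier lower bound that exploits independence and covers all expansions of the above form. Counting dimensions cannot give our result for $p<\infty$, since linear interpolation already achieves $m^{-1-1/p}$.

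Our lower bound builds on the inequality of Hoffmann-Jørgensen [13]. It forces a large jump to be imitated by a single summand, which can reproduce only one location. Our upper bound varies the sizes of nearby jumps, a device that goes back to Bismut [5], to conceal the displacement of a jump. It improves on the coupling that simply moves jumps to the grid. A gap of this kind is known for Euler schemes; see Alfonsi, Jourdain and Kohatsu-Higa [1].

Section 2 fixes the assumptions and collects the tools. Section 3 gives matching bounds for integrals of CRMs with values in a Banach space. Section 4 applies them to hazard rate mixtures, and Section 5 to posterior sampling. The proofs are in Section 6.

## 2. Background and preliminaries

Let $\mathbb X=[0,L]$. We consider the CRM $\tilde\mu(dy)=\int_0^\infty s\,\mathcal N(ds,dy)$, where $\mathcal N$ is a Poisson random measure with intensity
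$$
\nu(ds,dy)=e^{-s\gamma(y)}\rho(s)\,ds\,\alpha(dy). \tag{1}
$$
The factor $e^{-s\gamma(y)}$ accommodates posteriors. Our standing assumption is the following.

**(A)** The function $\gamma$ is nonnegative and Lipschitz, $\alpha$ has a strictly positive Lipschitz density on $\mathbb X$, and $\int\rho(s)\,ds=\infty$, $\int(s+s^3)\rho(s)\,ds<\infty$.

Define the Laplace exponent $\psi$ and the length $\Delta_m>0$ by
$$
\psi(u)=\int_0^\infty(1-e^{-us})\rho(s)\,ds,\qquad \Delta_m\,\psi(m\Delta_m)=1. \tag{2}
$$
The letters $c,C$ denote positive constants that may depend on the model, but not on $m$ or on the approximation. We write $a_m\asymp b_m$ if $cb_m\le a_m\le Cb_m$ for all large $m$.

The function $\psi$ is increasing, concave and unbounded, with $\psi(u)\le Cu$. Hence $\Delta_m$ is well defined and decreases to zero, $m\Delta_m$ increases, and
$$
\Delta_m\ge c\,m^{-1/2}. \tag{3}
$$
One of the upper bounds needs a further condition on the small jumps.

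**(B)** For some $s_0>0$, $\rho$ is nonincreasing on $(0,s_0]$ and $\psi(1/u)\le C\int_u^{s_0}\rho(s)\,ds$ for all small $u>0$.

Let $\mathbb B$ be a separable Banach space. For bounded measurable $f:\mathbb X\to\mathbb B$, write $\tilde\mu(f)=\int f\,d\tilde\mu$. The Wasserstein distance $\mathcal W(Z,Y)$ between random elements of $\mathbb B$ is the infimum of $\mathbb E\|Z-Y\|$ over all couplings of their laws. By duality [20], it equals the supremum of $\mathbb E\varphi(Z)-\mathbb E\varphi(Y)$ over bounded 1-Lipschitz functions $\varphi$.

**Definition 1.** The class $\mathcal I_{m,q}$ consists of all sums $Y_1+\dots+Y_m$ of independent random elements of $\mathbb B$, where each $Y_j$ takes values in some deterministic subspace of dimension at most $q$. We set
$$
\mathcal E_{m,q}(Z)=\inf_{Y\in\mathcal I_{m,q}}\mathcal W(Z,Y).
$$

The expansions in the Introduction form the class $\mathcal I_{m,1}$.

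We use three known tools. First, let $V=V^1+\dots+V^m$ be a sum of independent symmetric random vectors, and let $\|\cdot\|$ be a seminorm. The inequalities of Lévy and Hoffmann-Jørgensen [16, Propositions 2.3 and 6.7] give, for $a>0$,
$$
\mathbb P(\|V-V^j\|>a)\le2\,\mathbb P(\|V\|>a),\qquad \mathbb P(\max_j\|V^j\|>a)\le2\,\mathbb P(\|V\|>a), \tag{4}
$$
$$
\mathbb P(\|V\|>3a)\le4\,\mathbb P(\|V\|>a)^2+\mathbb P(\max_j\|V^j\|>a). \tag{5}
$$

Second, Mecke's formula [15, Chapter 4] states that, for measurable $F\ge0$,
$$
\mathbb E\sum_{x\in\mathcal N}F(x,\mathcal N-\delta_x)=\int\mathbb EF(x,\mathcal N)\,\nu(dx).
$$

Third, let $\nu_0,\nu_1$ be intensities with $\int s\,d\nu_i<\infty$, possibly with atoms in $y$. Let $Z_\lambda=\int sf(y)\,\mathcal N_\lambda(ds,dy)$, where $\mathcal N_\lambda$ is Poisson with intensity $\lambda\nu_1+(1-\lambda)\nu_0$. For bounded 1-Lipschitz $\varphi$, put $\Phi_\lambda(x)=\mathbb E\varphi(Z_\lambda+x)$. Then
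$$
\mathbb E\varphi(Z_1)-\mathbb E\varphi(Z_0)=\int_0^1\!\!\int\big[\Phi_\lambda(sf(y))-\Phi_\lambda(0)\big]\,(\nu_1-\nu_0)(ds,dy)\,d\lambda. \tag{6}
$$
This is the Poisson perturbation formula [15, Chapter 19]. For finite intensities it follows by differentiating the compound Poisson series. The general case follows by restricting to $s>\epsilon$ and letting $\epsilon\to0$, since the bracket is bounded by $s\sup\|f\|$.

## 3. Wasserstein bounds for CRMs

### 3.1. General result

The rates depend on $f$ through two properties.

**Definition 2.** The map $f$ is *localizing of order* $\theta\in\mathbb R$ if there is an open interval $I\subset\mathbb X$ with the following property. For each $g\in C_c^\infty(0,1)$ and each $(z,z+\ell)\subset I$, some $\Lambda\in\mathbb B^*$ satisfies
$$
\Lambda f(y)=g\Big(\frac{y-z}{\ell}\Big)\ \text{ for all }y\in\mathbb X,\qquad\|\Lambda\|\le C_g\,\ell^{-1-\theta},
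$$
with $C_g$ independent of $z$ and $\ell$.

The map $f$ is *smooth of order* $\theta\in[0,1]$ if it is Lipschitz and, when $\theta>0$, $\mathbb X$ splits into finitely many intervals on each of which $f$ has a $\theta$-Hölder derivative. We call these intervals *pieces*.

The lower bound holds in probability, so it is not caused by rare large errors.

**Theorem 1.** *Assume* (A), *let $f$ be localizing of order $\theta$, and fix $q\ge1$. There is $c>0$ such that, for all large $m$ and under every coupling of $\tilde\mu$ and $Y$:*

*(i) if $Y\in\mathcal I_{m,1}$, then $\mathbb P\big(\|\tilde\mu(f)-Y\|>c\,\Delta_m^\theta/m\big)\ge c$;*

*(ii) if $Y\in\mathcal I_{m,q}$, then $\mathbb P\big(\|\tilde\mu(f)-Y\|>c\,m^{-1-\theta}\big)\ge c$.*

For the upper bounds, divide $\mathbb X$ into equal cells $A_1,\dots,A_m$ with midpoints $y_1,\dots,y_m$. Let $\bar\gamma_j$ be the $\alpha$-average of $\gamma$ on $A_j$. Let $\bar\mu_m$ be the CRM obtained from (1) by replacing $\gamma$ with $\bar\gamma_j$ on $A_j$. The *midpoint scheme* is
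$$
\tilde\mu_m=\sum_{j=1}^mG_j\,\delta_{y_j},\qquad G_j=\bar\mu_m(A_j). \tag{7}
$$
The $G_j$ are independent, so $\tilde\mu_m(f)\in\mathcal I_{m,1}$.

**Theorem 2.** *Assume* (A) *and let $f$ be smooth of order $\theta\in[0,1]$. For all large $m$:*

*(i) $\mathcal W(\tilde\mu(f),\bar\mu_m(f))\le Cm^{-2}$, where $C$ depends on $f$ only through bounds on $\sup\|f\|$ and on its Lipschitz constant;*

*(ii) if* (B) *holds, then $\mathcal W(\tilde\mu(f),\tilde\mu_m(f))\le C\Delta_m^\theta/m$;*

*(iii) $\mathcal E_{m,2}(\tilde\mu(f))\le Cm^{-1-\theta}$.*

Together the two theorems give exact orders.

**Corollary 3.** *Assume* (A) *and* (B), *and let $f$ be both localizing and smooth of order $\theta\in[0,1]$. Then*
$$
\mathcal E_{m,1}(\tilde\mu(f))\asymp\frac{\Delta_m^\theta}{m},\qquad \mathcal E_{m,q}(\tilde\mu(f))\asymp m^{-1-\theta}\quad\text{for each fixed }q\ge2.
$$

**Remark 1.** The length $\Delta_m$ has an intuitive meaning. Moving a unit jump by $1/m$ changes the first moment of the measure by $1/m$. By (2), a window of length $\Delta_m$ has a fair chance of carrying mass of order at least $1/(m\Delta_m)$. Transferring that mass across the window offsets the change. Much shorter windows rarely carry enough mass to do so.

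### 3.2. Examples

**Example 1.** The gamma CRM has $\rho(s)=s^{-1}e^{-bs}$ with $b>0$, and $\psi(u)=\log(1+u/b)$. The beta CRM has $\rho(s)=c_0s^{-1}(1-s)^{c_0-1}$ on $(0,1)$ with $c_0>0$. In both cases $\rho$ decreases near zero, and both $\psi(1/u)$ and $\int_u^{s_0}\rho$ have order $\log(1/u)$ as $u\to0$. Thus (B) holds and
$$
\Delta_m\asymp 1/\log m.
$$
In the gamma case, $G_j$ is a gamma variable with shape $\alpha(A_j)$ and rate $b+\bar\gamma_j$.

**Example 2.** The generalized gamma CRM has $\rho(s)=s^{-1-\sigma}e^{-bs}/\Gamma(1-\sigma)$ with $\sigma\in(0,1)$ and $b>0$. Here $\psi(u)=((b+u)^\sigma-b^\sigma)/\sigma$, and $\int_u^{s_0}\rho$ has order $u^{-\sigma}$. Thus (B) holds and
$$
\Delta_m\asymp m^{-\sigma/(1+\sigma)}.
$$

## 4. Hazard rate mixtures

Given a kernel $k$, put $K(t\,|\,y)=\int_0^tk(u\,|\,y)\,du$. The hazard rate, cumulative hazard and survival function are
$$
\tilde h(t)=\int k(t\,|\,y)\,\tilde\mu(dy),\qquad\tilde H(t)=\int K(t\,|\,y)\,\tilde\mu(dy),\qquad\tilde S(t)=e^{-\tilde H(t)}.
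$$
We treat four of the five kernels considered in [8], with $\tau,\eta,\kappa>0$:

- Dykstra–Laud: $k(t\,|\,y)=\mathbb 1\{y\le t\}$;
- rectangular: $k(t\,|\,y)=\mathbb 1\{|t-y|\le\tau\}$;
- bathtub: $k(t\,|\,y)=\mathbb 1\{y\le|t-\eta|\}$;
- Ornstein–Uhlenbeck: $k(t\,|\,y)=\sqrt{2\kappa}\,e^{-\kappa(t-y)}\mathbb 1\{y\le t\}$.

The exponential kernel $e^{-ty}$ is not covered.

Fix a horizon $T<\infty$, and take $L$ so that $k(t\,|\,y)=0$ for $t\le T$ and $y>L$. Let $\mathbb B_p=L^p[0,T]$ for $1\le p<\infty$ and $\mathbb B_\infty=C[0,T]$. We write $\mathcal W^{(p)}$ and $\mathcal E^{(p)}_{m,q}$ when $\mathbb B=\mathbb B_p$. The superscript refers to the norm on curves; the Wasserstein order is always one.

**Lemma 4.** *For each of the four kernels and $1\le p\le\infty$, the map $y\mapsto K(\cdot\,|\,y)\in\mathbb B_p$ is localizing and smooth of order $1/p$. For $p<\infty$, the map $y\mapsto k(\cdot\,|\,y)\in\mathbb B_p$ is $1/p$-Hölder and localizing of order $1/p-1$.*

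### 4.1. Bounds for hazard rates

For the hazard rate, the optimal order does not depend on the CRM.

**Theorem 5.** *Assume* (A). *For each of the four kernels, $1\le p<\infty$ and fixed $q\ge1$,*
$$
\mathcal E^{(p)}_{m,q}(\tilde h)\asymp m^{-1/p}.
$$

### 4.2. Bounds for survival functions

An approximation of $\tilde S$ should itself be a survival function. We therefore define
$$
\mathcal S^{(p)}_{m,q}=\inf\big\{\mathcal W^{(p)}(\tilde S,e^{-Y}):\ Y\in\mathcal I_{m,q}\text{ has nonnegative nondecreasing paths}\big\}.
$$
Let $\tilde H_m$ and $\tilde S_m$ be the curves obtained from the midpoint scheme (7). The next theorem is the main result.

**Theorem 6.** *Assume* (A) *and* (B). *For each of the four kernels and $1\le p\le\infty$,*
$$
\mathcal E^{(p)}_{m,1}(\tilde H)\asymp\mathcal S^{(p)}_{m,1}\asymp\frac{\Delta_m^{1/p}}{m}, \tag{8}
$$
*and $\tilde H_m$, $\tilde S_m$ attain this order. For each fixed $q\ge2$,*
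$$
\mathcal E^{(p)}_{m,q}(\tilde H)\asymp\mathcal S^{(p)}_{m,q}\asymp m^{-1-1/p}. \tag{9}
$$
*Condition* (B) *is needed only for the upper bounds in* (8).

The $L^1[0,T]$ distance between two survival functions is the Wasserstein distance between the corresponding lifetimes, capped at $T$. So the case $p=1$ compares two priors through a Wasserstein distance over the Wasserstein distance. By (3), the error in this case is at least $cm^{-3/2}$ when $q=1$, for every CRM satisfying (A).

### 4.3. Examples

**Example 3.** Theorem 6 and Section 3.2 give the following optimal orders for the survival curve with $m$ independent coefficients.

| Mixing measure | $L^1$ | $L^p$ | Uniform norm |
|---|---|---|---|
| Gamma or beta | $m^{-1}(\log m)^{-1}$ | $m^{-1}(\log m)^{-1/p}$ | $m^{-1}$ |
| Generalized gamma | $m^{-1-\frac{\sigma}{1+\sigma}}$ | $m^{-1-\frac{\sigma}{p(1+\sigma)}}$ | $m^{-1}$ |

For the inverse Gaussian CRM, where $\sigma=1/2$, the $L^1$ order is $m^{-4/3}$.

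**Example 4.** Consider the smoother kernel $k(t\,|\,y)=(t-y)_+^r$, with $r\ge1$ an integer. For $G\in C_c^\infty(0,T)$, integration by parts gives
$$
G(y)=\frac{(-1)^r}{r!}\int_0^TG^{(r+2)}(t)K(t\,|\,y)\,dt.
$$
Hence $K$ is localizing of order $r+1/p$. For a gamma CRM satisfying (A), Theorem 1 yields $\mathcal E^{(p)}_{m,1}(\tilde H)\ge c\,m^{-1}(\log m)^{-r-1/p}$. The gain over $1/m$ is again at most a power of a logarithm. We do not prove a matching upper bound for these kernels.

## 5. Posterior sampling scheme

Let $x_1,\dots,x_n$ be possibly right-censored survival times. We use the posterior representation of James [14], recalled in [8, Theorem 10]. Given the data and the latent variables, the mixing measure is the sum of two independent parts. One is a CRM with intensity (1), where $\gamma$ is replaced by $\gamma+\sum_iK(x_i\,|\,\cdot)$. The other consists of finitely many independent jumps at the distinct latent values.

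**Corollary 7.** *If the prior satisfies the assumptions of Theorem 6, then* (8) *and* (9) *hold for the posterior given the data and the latent variables, with or without the fixed jumps. The order* (8) *is attained by applying the midpoint scheme to the first part and sampling any fixed jumps exactly. The constants may depend on the data and on the latent variables.*

Now take the setting of [8, Corollary 13]: the Dykstra–Laud kernel, a gamma prior with Lebesgue base measure, and the posterior without its fixed jumps. Corollary 7 shows that, for the law of the curve in the uniform norm, no expansion with independent coefficients has a better order than $1/m$.

The next result shows that this limit comes from the joint law and from the use of fixed functions. Let $U_j$ be uniform on $A_j$, with all the $U_j$ and $G_j$ independent. Let $\tilde S^\circ_m$ be the survival function obtained from $\sum_jG_j\delta_{U_j}$.

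**Proposition 8.** *In this setting, for all large $m$,*
$$
\sup_{t\le T}\mathcal W\big(\tilde S(t),\tilde S_m(t)\big)\le C\,\frac{\log m}{m^2},\qquad\mathcal W^{(\infty)}(\tilde S,\tilde S_m^\circ)\le\frac{C}{m^2}.
$$

So the midpoint scheme is nearly of second order by the marginal criterion of [8], although its error for the whole curve in the uniform norm is exactly of first order. Drawing one uniform location per cell gives second order for the curve. We do not claim that this is optimal among schemes with random locations, which include the series truncations of [6].

## 6. Proofs

### 6.1. Proof of Theorem 1

**Step 1: reduction to planar vectors.** Fix $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[1/4,3/4]$. Put $g(u)=\chi(u)(\cos u,\sin u)$. Fix $a\in(0,1]$ with $\int_{5a}^\infty\rho>0$.

Let $J\subset I$ be an interval, divided into $N$ blocks $J_i=(z_i,z_i+\ell)$ of equal length. Both $J$ and $\ell$ are chosen below. Give $(\mathbb R^2)^N$ the norm $\|x\|_*=\max_i|x_i|$. Definition 2 provides a linear map $\Lambda:\mathbb B\to(\mathbb R^2)^N$ with
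$$
(\Lambda f(y))_i=g\big((y-z_i)/\ell\big),\qquad\|\Lambda\|\le C\ell^{-1-\theta}.
$$
Let $(\tilde\mu',Y_1',\dots,Y_m')$ be an independent copy of $(\tilde\mu,Y_1,\dots,Y_m)$, and set
$$
X=\Lambda\big(\tilde\mu(f)-\tilde\mu'(f)\big),\qquad V^j=\Lambda(Y_j-Y_j'),\qquad V=\sum_jV^j.
$$
The $V^j$ are independent and symmetric. For $0<\delta\le a/6$, define
$$
\varepsilon:=\mathbb P(\|X-V\|_*>\delta)\le2\,\mathbb P\big(\|\tilde\mu(f)-Y\|>c\,\ell^{1+\theta}\delta\big). \tag{10}
$$
We will bound $\varepsilon$ below by a positive constant, so we may assume $\varepsilon\le1/16$.

**Step 2: some summand must be large.** Put $M=\tilde\mu+\tilde\mu'$, so that $|X_i|\le M(J_i)$. By Markov's inequality,
$$
\mathbb P(\|X\|_*>a/2)\le\mathbb P(M(J)>a/2)\le C_1|J|.
$$
Suppose $C_1|J|\le1/16$. With probability at least $c|J|$, the measure $M$ has exactly one jump larger than $5a$ in $J$, and that jump lies in the central half of a block. Independently, the smaller jumps in $J$ sum to at most $a/2$ with probability at least $15/16$. Hence
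$$
\mathbb P(\|X\|_*>4a)\ge c_1|J|.
$$
The constants $c_1,C_1$ do not depend on $J$ or $\ell$. Fix $J$ so short that also $8C_1^2|J|\le c_1/2$, and put $c_2=c_1|J|/2$.

Let $E_j=\{\|V^j\|_*>a\}$ and $E=\bigcup_jE_j$. By (5),
$$
c_1|J|-\varepsilon\le\mathbb P(\|V\|_*>3a)\le4(C_1|J|+\varepsilon)^2+\mathbb P(E).
$$
By (4), $\mathbb P(E)\le2(C_1|J|+\varepsilon)$. These two bounds give
$$
c_2-2\varepsilon\le\mathbb P(E)\le1/4. \tag{11}
$$

**Step 3: proof of (i).** Let $\omega\in(0,1)$ be a small constant. For large $m$ we can choose $N$ and $\delta\le a/6$ so that
$$
\frac{\omega\Delta_m}{2}\le\ell\le\omega\Delta_m,\qquad\delta=\frac{a}{6m\Delta_m}.
$$
Then $m\ell\delta\le\omega$. Concavity of $\psi$ and (2) give $\ell\psi(1/\delta)\le6\omega/a$. Therefore
$$
\mathbb P(M(J_i)>\delta)\le\frac{\mathbb E\big(1-e^{-M(J_i)/\delta}\big)}{1-e^{-1}}\le C\ell\psi(1/\delta)\le C\omega. \tag{12}
$$
Take $\omega$ small enough that this is at most $1/16$.

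Each $V^j$ is a random multiple of a fixed vector. So there are a deterministic index $i(j)$ and a deterministic line $L_j\subset\mathbb R^2$ through the origin with
$$
|V^j_{i(j)}|=\|V^j\|_*,\qquad V^j_{i(j)}\in L_j.
$$
The event
$$
D_j=\Big\{\max_{l\ne j}\|V^l\|_*\le a,\ \ |(V-V^j)_{i(j)}|\le2\delta\Big\}
$$
is independent of $E_j$. Its first condition fails with probability at most $1/4$, by (11). By (4) and (12), its second condition fails with probability at most $2(1/16+\varepsilon)\le1/4$. The events $E_j\cap D_j$ are disjoint, so their union has probability at least $\frac12\sum_j\mathbb P(E_j)\ge\frac12\mathbb P(E)$.

On $E_j\cap D_j\cap\{\|X-V\|_*\le\delta\}$ we have $|X_{i(j)}-V^j_{i(j)}|\le3\delta\le a/2$. Consequently
$$
\tfrac12\mathbb P(E)\le\mathbb P(F)+\varepsilon,\qquad F=\bigcup_j\big\{|X_{i(j)}|>a/2,\ \operatorname{dist}(X_{i(j)},L_j)\le3\delta\big\}. \tag{13}
$$

It remains to show that $F$ is unlikely. Let $R_i$ be $M(J_i)$ minus the largest jump of $M$ in $J_i$. If $R_i>\delta$, then $M(J_i)-s>\delta$ for every jump $s$ in $J_i$. Markov's inequality and Mecke's formula give
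$$
\begin{aligned}
\mathbb P\big(M(J_i)>a/2,\ R_i>\delta\big)&\le\frac2a\,\mathbb E\sum_{\text{jumps }s\text{ in }J_i}s\,\mathbb 1\{M(J_i)-s>\delta\}\\
&=\frac2a\,\mathbb E[M(J_i)]\;\mathbb P(M(J_i)>\delta).
\end{aligned}
$$
By (12), the sum of these probabilities over $i$ is at most $C\omega$.

Suppose instead that the $j$-th event in $F$ occurs with $R_{i(j)}\le\delta$. The largest jump in $J_{i(j)}$, of size $s$ and location $z_{i(j)}+\ell u$, contributes $\pm sg(u)$ to $X_{i(j)}$. This vector has length greater than $a/3$ and lies within $4\delta$ of $L_j$. Hence
$$
s>a/3,\qquad|\sin(u-\phi_j)|\le12\delta/a,
$$
where $\phi_j$ is the angle of $L_j$. The expected number of such jumps in $J_{i(j)}$ is at most $C\ell\delta$. Summing over $j$, we obtain
$$
\mathbb P(F)\le C\omega+Cm\ell\delta\le C\omega.
$$
Fix $\omega$ so that this is at most $c_2/4$. Then (11) and (13) give $\varepsilon\ge c_2/8$. Since $\ell^{1+\theta}\delta\asymp\Delta_m^\theta/m$, part (i) follows from (10).

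**Step 4: proof of (ii).** Now choose $\omega/(2m)\le\ell\le\omega/m$ and $\delta=a/(6q)$.

Consider a subspace of $\mathbb R^{2N}$ of dimension $d\le q$. In a basis matrix, select $d$ rows whose determinant has the largest absolute value. By Cramer's rule, every coordinate on the subspace is a combination of the selected ones with coefficients in $[-1,1]$.

Apply this to the subspace of each $V^j$. We obtain a deterministic set $\Gamma$ of at most $mq$ block indices such that
$$
\|V^j\|_*\le2q\max_{i\in\Gamma}|V^j_i|\qquad\text{for all }j.
$$
By (4) and Markov's inequality,
$$
\mathbb P(E)\le2\,\mathbb P\Big(\max_{i\in\Gamma}|V_i|>\frac a{2q}\Big)\le2\,\mathbb P\Big(\sum_{i\in\Gamma}M(J_i)>\frac a{3q}\Big)+2\varepsilon\le Cq^2\omega+2\varepsilon.
$$
For small $\omega$, comparison with (11) gives $\varepsilon\ge c_2/8$. Part (ii) follows from (10). $\square$

### 6.2. Proof of Theorem 2

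We begin with the estimate that produces the factor $\Delta_m^\theta$.

**Lemma 9.** *Assume* (A) *and* (B), *and let $f$ be smooth of order $\theta\in(0,1]$. Define $\Phi_\lambda$ as in* (6) *from the intensities of $\bar\mu_m$ and $\tilde\mu_m$. Let $w=f'(y)$, with $y$ interior to a piece. For all large $m$, $x\in\mathbb B$ and $z>0$,*
$$
|\Phi_\lambda(x+zw)+\Phi_\lambda(x-zw)-2\Phi_\lambda(x)|\le Cz(1+mz)\Delta_m^\theta,
$$
*uniformly in $y$, $\lambda$ and $\varphi$.*

*Proof.* Let $\ell_0$ be half the length of the shortest piece. By symmetry, assume that $(y,y+\ell_0)$ lies in the piece containing $y$. Put
$$
\ell_i=2^{-i}\ell_0,\qquad r_i=\frac{\ell_i}{\Delta_m},\qquad u_i=\frac{r_i^{1/2}}{m\Delta_m},\qquad0\le i\le i_*,
$$
where $i_*$ is the last index with $r_i\ge1$. By (3), $u_i\le Cm^{-1/4}$, so (B) applies at every $u_i$ when $m$ is large. Concavity of $\psi$ and (2) give $\ell_i\psi(1/u_i)\ge r_i^{1/2}$.

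*Marked jumps.* Consider the pairwise disjoint windows
$$
B_i=y+\ell_i\,(1/2,\,5/8),\qquad B_i'=y+\ell_i\,(7/8,\,1).
$$
The intensity of $\mathcal N_\lambda$ on $A_j$ is $e^{-s\bar\gamma_j}\rho(s)\,ds\,\alpha_\lambda(dy)$, for a measure $\alpha_\lambda$ with $\alpha_\lambda(A_j)=\alpha(A_j)$. Since $m\Delta_m\to\infty$, whole cells cover at least half of each window. By (B), the number of jumps in $B_i$ with size in $(u_i,s_0]$ is therefore Poisson with mean at least $cr_i^{1/2}$. The same holds for $B_i'$.

In each window that contains such jumps, mark one uniformly at random. Let $\zeta_i,\zeta_i'$ be the marked locations in $B_i,B_i'$, using the midpoint of the window when there is no mark. Let $\mathcal G$ record the unmarked points, which windows have marks, and the marked locations.

Given $\mathcal G$, the marked sizes are independent. At level $i$, each has a density proportional to $e^{-s\bar\gamma_j}\rho(s)$ on $(u_i,s_0]$, where $A_j$ is its cell. Monotonicity of $\rho$ gives
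$$
\psi(1/u)\ge\rho(u)\int_0^u(1-e^{-s/u})\,ds=u\rho(u)/e.
$$
By (B), the conditional density is thus bounded by $C/u_i$. It is nonincreasing on its support, so a translation by $v$ changes it by at most $C|v|/u_i$ in $L^1$.

*Translations.* Define the $\mathcal G$-measurable vectors
$$
w_i=\frac{f(\zeta_i')-f(\zeta_i)}{\zeta_i'-\zeta_i},\qquad\text{so that}\quad\|w_i-w\|\le C\ell_i^\theta.
$$
Let $d_i\in[0,2]$ be the total variation norm of the difference between the conditional laws of $Z_\lambda+zw_i$ and $Z_\lambda$ given $\mathcal G$. If both windows at level $i$ have marks, adding $zw_i$ amounts to translating two marked sizes by at most $4z/\ell_i$ each. Since $\ell_iu_i=r_i^{3/2}/m$,
$$
\mathbb Ed_i\le\frac{Cz}{\ell_iu_i}+4e^{-cr_i^{1/2}}\le C(1+mz)\,r_i^{-3/2}. \tag{14}
$$

*Telescoping.* For a $\mathcal G$-measurable vector $v$, put
$$
Q(v)=\mathbb E\big[\varphi(Z_\lambda+x+zv)+\varphi(Z_\lambda+x-zv)-2\varphi(Z_\lambda+x)\,\big|\,\mathcal G\big].
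$$
Set $w_{-1}=0$ and $d_{-1}=0$. The function
$$
\varphi_i(v)=\varphi\big(v+x+z(w_i-w_{i-1})\big)-\varphi(v+x)
$$
is bounded by $z\|w_i-w_{i-1}\|\le Cz\ell_i^\theta$. This includes $i=0$, because $\ell_0$ is a constant. Moreover,
$$
Q(w_i)-Q(w_{i-1})=\mathbb E\big[\varphi_i(Z_\lambda+zw_{i-1})-\varphi_i(Z_\lambda-zw_i)\,\big|\,\mathcal G\big].
$$
It follows that $|Q(w_i)-Q(w_{i-1})|\le Cz\ell_i^\theta(d_i+d_{i-1})$.

Also $Q(0)=0$ and $|Q(w)-Q(w_{i_*})|\le Cz\Delta_m^\theta$. Summing over $i$ and using (14),
$$
|\mathbb EQ(w)|\le Cz\Delta_m^\theta+Cz(1+mz)\Delta_m^\theta\sum_{i=0}^{i_*}r_i^{\theta-3/2}.
$$
The last sum is geometric and bounded, because $\theta\le1$ and $r_i\ge1$. $\square$

*Proof of (i).* Apply (6) to the intensities of $\tilde\mu$ and $\bar\mu_m$. On $A_j$, let $D(s,y)=e^{-s\gamma(y)}-e^{-s\bar\gamma_j}$. Taylor's formula and the definition of $\bar\gamma_j$ give
$$
|D(s,y)|\le\frac{Cs}m,\qquad\Big|\int_{A_j}D(s,y)\,\alpha(dy)\Big|\le\frac{Cs^2}{m^3}.
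$$
The bracket in (6) is bounded by $Cs$, and on $A_j$ it differs from its value at $y_j$ by at most $Cs/m$. Each cell therefore contributes at most $Cm^{-3}\int(s^2+s^3)\rho(s)\,ds$. Sum over the cells and use duality.

*Proof of (ii).* By (i) and (3), it suffices to compare $\bar\mu_m$ with $\tilde\mu_m$. If $\theta=0$, the coupling (7) gives the bound $C/m$. If $\theta>0$, then by (6) it suffices to show that
$$
\sum_j\Big|\int_{A_j}\big[\Phi_\lambda(sf(y))-\Phi_\lambda(sf(y_j))\big]\,\alpha(dy)\Big|\le C(s+s^2)\frac{\Delta_m^\theta}m. \tag{15}
$$
Boundedly many cells meet more than one piece, and each contributes at most $Csm^{-2}$.

On any other cell, replace the density $\alpha'$ of $\alpha$ by $\alpha'(y_j)$, and replace $f(y_j+v)$ by $f(y_j)+vf'(y_j)$. These changes cost at most $Csm^{-2-\theta}$. With $x=sf(y_j)$ and $w=f'(y_j)$, the integral becomes
$$
\alpha'(y_j)\int_0^{L/(2m)}\big[\Phi_\lambda(x+svw)+\Phi_\lambda(x-svw)-2\Phi_\lambda(x)\big]\,dv.
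$$
By Lemma 9, its absolute value is at most $C(s+s^2)m^{-2}\Delta_m^\theta$. Since $1/m\le\Delta_m\le1$ for large $m$, summing over the cells proves (15).

*Proof of (iii).* Let $f_m$ interpolate $f$ linearly between the endpoints of each cell. Then $\tilde\mu(f_m)=\sum_j\int_{A_j}f_m\,d\tilde\mu$ belongs to $\mathcal I_{m,2}$. We have $\|f-f_m\|\le Cm^{-1-\theta}$, except on boundedly many cells, where $\|f-f_m\|\le C/m$. Hence $\mathbb E\|\tilde\mu(f)-\tilde\mu(f_m)\|\le Cm^{-1-\theta}$. $\square$

### 6.3. Proof of Lemma 4

In the order listed, the four cumulative kernels are
$$
(t-y)_+,\qquad(t-(y-\tau)_+)_+-(t-y-\tau)_+,
$$
$$
t-(t-(\eta-y)_+)_++(t-\eta-y)_+,\qquad\sqrt{2/\kappa}\,\big(1-e^{-\kappa(t-y)_+}\big).
$$
All are Lipschitz in $y$, uniformly in $t$. For $p<\infty$, the map $y\mapsto\mathbb 1\{\cdot\ge y\}$ is $1/p$-Hölder into $L^p[0,T]$. The same therefore holds for each $y\mapsto k(\cdot\,|\,y)$. It also holds for the derivative of $y\mapsto K(\cdot\,|\,y)$, after splitting $\mathbb X$ at $\tau$ in the rectangular case and at $\eta$ in the bathtub case.

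For localization, choose $I$ and associate a function $\phi\in C_c^\infty(0,T)$ to each $G\in C_c^\infty(I)$ as follows.

| Kernel | $I$ | $\phi(t)$ |
|---|---|---|
| Dykstra–Laud | $(0,T)$ | $-G'(t)$ |
| Rectangular | $(\tau,\tau+\min(\tau,T))$ | $-G'(t+\tau)$ |
| Bathtub | $((\eta-T)_+,\eta)$ | $-G'(\eta-t)$ |
| Ornstein–Uhlenbeck | $(0,T)$ | $(\kappa G(t)-G'(t))/\sqrt{2\kappa}$ |

Direct integration, followed by integration by parts, gives for all $y\ge0$
$$
G(y)=\int_0^T\phi(t)k(t\,|\,y)\,dt=-\int_0^T\phi'(t)K(t\,|\,y)\,dt.
$$
Take $G=g((\cdot-z)/\ell)$, and let $p'$ be the exponent conjugate to $p$. Then $\|\phi\|_{p'}\le C_g\ell^{-1/p}$ and $\|\phi'\|_{p'}\le C_g\ell^{-1-1/p}$. These are the bounds required in Definition 2. $\square$

### 6.4. Proof of Theorem 5

The lower bound is Theorem 1(ii) with $\theta=1/p-1$. For the upper bound, take $Y=\sum_j\tilde\mu(A_j)k(\cdot\,|\,y_j)\in\mathcal I_{m,1}$. Lemma 4 gives $\mathbb E\|\tilde h-Y\|_p\le Cm^{-1/p}\,\mathbb E\tilde\mu(\mathbb X)$. $\square$

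### 6.5. Proof of Theorem 6

The statements for $\tilde H$ follow from Lemma 4 and Theorems 1 and 2. The approximations used in Theorem 2(ii) and (iii) are nonnegative combinations of the functions $K(\cdot\,|\,y)$, so their paths are nonnegative and nondecreasing. Since $e^{-x}$ is 1-Lipschitz on $[0,\infty)$, the upper bounds pass to $\tilde S$.

For the lower bounds, let $e_m$ denote the claimed order, and let $Y$ be admissible in the definition of $\mathcal S^{(p)}_{m,q}$. Apply Lemma 4 and Theorem 1 with horizon $T/2$. Under any coupling,
$$
\mathbb P\big(\|\tilde H-Y\|_{L^p[0,T/2]}>ce_m\big)\ge c.
$$
Choose $R$ with $\mathbb P(\tilde H(T)>R)\le c/2$. With probability at least $c/2$, the displayed event occurs together with $\tilde H(T)\le R$. There are then two cases.

If $Y\le R+1$ on $[0,T/2]$, the mean value theorem gives $\|\tilde S-e^{-Y}\|_p\ge e^{-R-1}ce_m$. Otherwise, monotonicity gives $Y>R+1$ on $[T/2,T]$. On that interval $\tilde S-e^{-Y}\ge e^{-R}(1-e^{-1})$, so the norm is bounded below by a constant. Taking expectations proves the claim. $\square$

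### 6.6. Proof of Corollary 7

The function $\sum_iK(x_i\,|\,\cdot)$ is nonnegative and Lipschitz, and conditioning does not change $\rho$ or $\alpha$. So Theorem 6 applies to the part without fixed jumps, with the same $\Delta_m$.

Suppose there are $n_0$ fixed jumps. For the lower bounds, shrink $I$ so that it contains none of their locations. The map $\Lambda$ of Section 6.1 then annihilates their contribution, and Sections 6.1 and 6.5 apply unchanged.

For the upper bounds, use $n_0$ summands for the fixed jumps and $m-n_0$ cells for the rest. The order is unchanged because $\Delta_m\le\Delta_{m-n_0}\le m\Delta_m/(m-n_0)$. $\square$

### 6.7. Proof of Proposition 8

It suffices to prove both bounds for cumulative hazards. By Theorem 2(i), we may replace $\tilde\mu$ by $\bar\mu_m$ at a cost of $Cm^{-2}$. This holds in $\mathbb B_\infty$, and hence uniformly for the marginals.

For the first bound, apply (6) to $\bar\mu_m$ and $\tilde\mu_m$ with the real function $f(y)=(t-y)_+$. Cell $A_j$ contributes $\int_{A_j}[F_j(f(y))-F_j(f(y_j))]\,dy$, where $F_j(0)=0$ and
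$$
F_j(v)=\int_0^\infty\frac{\Phi_\lambda(s)-\Phi_\lambda(0)}{s}\,e^{-(b+\bar\gamma_j)s/v}\,ds,\qquad v>0.
$$
The quotient is bounded by one, so $|F_j'(v)|\le1/b$ and $|F_j''(v)|\le4/(bv)$.

Cells to the right of $t$ contribute nothing. The cell containing $t$ and its left neighbour contribute at most $Cm^{-2}$. On the $i$-th cell further to the left, $f\ge iL/m$, so the error of the midpoint rule is at most $C/(im^2)$. The total is at most $Cm^{-2}\log m$.

For the second bound, write the restriction of $\bar\mu_m$ to $A_j$ as $G_j\tilde P_j$. Here $\tilde P_j$ is a Dirichlet process whose parameter is Lebesgue measure on $A_j$, and it is independent of $G_j$ [12]. Draw $U_j$ from $\tilde P_j$, independently over $j$. Then $U_j$ is uniform on $A_j$ and independent of $G_j$, and
$$
\mathbb E\big[1-\tilde P_j(\{U_j\})\big]=\frac{L/m}{1+L/m}\le\frac Lm.
$$
Moving the mass $G_j(1-\tilde P_j(\{U_j\}))$ to $U_j$ changes the cumulative hazard by at most $L/m$ times that mass, uniformly in time. The expected total change is at most $(L/m)^2\sum_j\mathbb EG_j\le Cm^{-2}$. $\square$
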